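# One Gaussian per Parameter: The Noise Cost of Certifying Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainer who proves that a model is differentially private (DP) must generate each noise variable through a cryptographic subprotocol. Bell et al. (2025) certify near-optimal DP stochastic convex optimization (DP-SCO), on $n$ samples in dimension $d$, with $n$ gradient checks and $d\lceil\log_2 n\rceil$ Gaussian random variables. We determine how many Gaussians such additive-noise protocols need, including the leading constant, once $d$ exceeds a fixed power of $\log n$.

Let $\rho$ be the privacy term in the optimal excess risk. For any attainable target $\alpha$ and any fixed $\eta>0$, risk $O(\alpha)$ can be certified with $n$ first-order checks and $\big(\frac{\ln(1/\alpha)}{\ln(1/\rho)}+\eta\big)d$ Gaussians. The ratio of logarithms cannot be improved. In particular, $(1+\eta)d$ Gaussians suffice for the optimal rate, and $(1-\eta)d$ lose a polynomial factor when privacy dominates that rate. No smoothness bound is assumed. Our algorithm rests on a geometric alternative: either a random block of coordinates can be fixed permanently, or the regularizer can be doubled without being recentred.

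## 1 Introduction

Certified DP (Bell et al., 2024) lets a verifier check that a curator added the noise it promised. The curator commits to a statistic, the two parties generate a committed random variable, and only the sum is opened. For convex learning, Bell et al. (2025) measure such a protocol by the number of gradients it checks and the number of Gaussians it generates. This paper is about the second number.

Their protocol builds on phased empirical risk minimization (ERM) (Feldman et al., 2020). Each phase releases a noisy copy of the whole parameter vector, which becomes the centre of a stronger regularizer. Every parameter is therefore perturbed about $\log_2 n$ times. Perturbing each parameter once is ordinary output perturbation. Its guarantee is only $O(n^{-1/2}+\sqrt\rho)$, while the optimal rate is $n^{-1/2}+\rho$ with $\rho\asymp\sqrt{d\ln(1/\delta)}/(\epsilon n)$.

We show that the repeated perturbation is unnecessary. First, a capacity argument limits what any protocol of this kind can achieve.

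**Theorem 1.1 (Too Few Gaussians (Informal)).** An algorithm that accesses its data through $m\le d$ adaptively chosen scalar Gaussian releases has excess risk $\Omega(\rho^{m/d})$.

Our main result is that this exponent is attainable.

**Theorem 1.2 (Optimal Number of Gaussians (Informal)).** Fix $\eta>0$ and let $d\ge\mathrm{polylog}(n)$. For every $\alpha$ with $\max\{\rho,n^{-1/2}\}\le\alpha<1$, there is a certified DP-SCO algorithm with excess risk $O(\alpha)$. It checks at most $n$ evaluations of the loss and its gradient, and generates at most $\big(\frac{\ln(1/\alpha)}{\ln(1/\rho)}+\eta\big)d$ Gaussians.

For constant $\epsilon$, $\delta=1/\mathrm{poly}(n)$ and $d=n^{\nu}$, the counts compare as follows.

| Regime | Bell et al. (2025), near-optimal rate | Sufficient for the optimal rate | Necessary |
|---|---|---|---|
| $1\le\nu<2$ | $d\lceil\log_2n\rceil$ | $(1+\eta)d$ | $(1-o(1))d$ |
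| $0<\nu<1$ | $d\lceil\log_2n\rceil$ | $(\frac1{2-\nu}+\eta)d$ | $(\frac1{2-\nu}-o(1))d$ |

In the second row, the optimal rate needs fewer Gaussians than the model has parameters.

The difficulty is that a coordinate can be released accurately only once the regularizer is strong, while strengthening the regularizer seems to require an accurate centre. We break this circle using the shape of a sublevel set.

- If the set is wide, the other coordinates can compensate for errors in a random block. We fix that block at its noisy value and never release it again.
- If the set is thin, a small random sketch confines the minimizer. We then double the regularizer around the origin at almost no cost.

To avoid logarithmic losses in risk, we first stabilize the block with a penalty. This makes the minimizer depend on the random block, which obstructs the usual random projection theorems. The key observation is that the dependence passes through a single direction. Whenever that direction matters, the algorithm can estimate it and leave it unfixed.

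This paper contributes:

1. A lower bound on the number of Gaussians (Section 3).
2. An algorithm that matches its leading constant (Sections 4.1 and 4.2).
3. A certification protocol for that algorithm with $n$ first-order checks (Section 4.3).

### 1.1 Related Works

**DP Convex Optimization.** The optimal rate is due to Bassily et al. (2019). Output perturbation (Chaudhuri et al., 2011; Lowy and Razaviyayn, 2021) uses $d$ Gaussians, with the weaker guarantee above. Objective perturbation attains the optimal rate with $O(d)$ Gaussians for smooth losses with rank-one Hessians (Bassily et al., 2019). We assume neither property. We take the use of growing regularizers on fresh batches from Feldman et al. (2020).

**Certifying DP.** Shamsabadi et al. (2024) certify every step of DP-SGD. Bell et al. (2025) check only approximate optimality in each phase, and we reuse that idea. Theirs is the smallest Gaussian count we know of for near-optimal certification with general convex losses.

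**Randomness in DP.** Canonne et al. (2025) and Ghentiyala et al. (2026) study how many random bits are needed to answer linear queries. Kalinin and Pagh (2026) reduce the secret bits spent on each noisy coordinate. We ask how many noisy coordinates an optimizer needs.

**Tools.** Randomly shifted grids appear in the work on randomness just cited. Sending several numbers through one noisy number goes back to Shannon (1949). Krieg et al. (2024) recover a vector from few continuous measurements by locating a well-separated cell and reading its index. Lemma 4.3 is a noisy version of these ideas. Our geometric tools are Gordon's inequalities (1985; 1988), and our stability estimates follow Bousquet and Elisseeff (2002).

## 2 Preliminaries

Each loss $f(\cdot,x)$ is convex, differentiable and $1$-Lipschitz on $\mathbb R^d$. The dataset $D$ consists of $n$ independent samples. The population risk $F(w)=\mathbb Ef(w,x)$ attains its minimum $F^*$ in the unit ball $\mathbb B$. The excess risk of an output $w$ is $\mathbb EF(w)-F^*$. Other Lipschitz constants and radii follow by scaling. Adjacent datasets differ in one sample.

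**Definition 2.1 (Gaussian Scheme).** A *$\mu$-Gaussian scheme with $m$ Gaussians* draws coins $\omega$ and releases scalars
$$Y_t=\phi_t(D,Y_{<t},\omega)+\xi_t,\qquad t=1,\dots,m,$$
where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. Its output is a function of $(Y,\omega)$. For all $y,\omega$ and adjacent $D,D'$, we require
$$\sum_t\big(\phi_t(D,y_{<t},\omega)-\phi_t(D',y_{<t},\omega)\big)^2\le\mu^2.\tag{1}$$

The statistics $\phi_t$ are otherwise arbitrary. Shorter runs are padded with zero statistics. After rescaling, the algorithm of Bell et al. (2025) is such a scheme, with $m=d\lceil\log_2n\rceil$ and $\mu=O(\epsilon/\sqrt{\ln(1/\delta)})$.

If $g_t$ are the differences in (1), the privacy loss is $\sum_t(g_t\xi_t+g_t^2/2)$. Its moment generating function at $q>0$ is at most $e^{q(q+1)\mu^2/2}$. The scheme is therefore $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). For $\epsilon\le1$ and $\delta\le1/e$, taking $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-DP. Throughout, $\mu\le1$ and
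$$\rho=\frac{\sqrt d}{\mu n}<1.$$

The Gaussian width of a bounded set $\mathcal S$ is $\operatorname{wid}(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_d)$. For a compact convex set $A$ and $x\in A$, write
$$A[x,s]=\frac{A-x}{s}\cap\mathbb B .$$
By convexity, this set shrinks as $s$ grows.

## 3 A Lower Bound on the Number of Gaussians

**Theorem 3.1.** For $1\le m\le d$, there is a loss on which every $\mu$-Gaussian scheme with $m$ Gaussians has worst-case excess risk at least $\rho^{m/d}/8$.

*Proof.* Put $q=m/d$ and $r_0=\rho^q/8$, and let $f(w,x)=\sqrt{\|w-x\|^2+r_0^2}$. Draw $\theta$ uniformly from $\mathbb B$, and let the population be the point mass at $\theta$. Fix the coins and let $r=\mathbb E\|w-\theta\|$. The average excess risk is at least $r-r_0$.

Let $D_0$ consist of $n$ zeros, and set $Z_t=Y_t-\phi_t(D_0,Y_{<t},\omega)$. The vectors $Y$ and $Z$ determine each other. By (1) and the triangle inequality, $\mathbb E\|Z\|^2\le m+\mu^2n^2$. By the chain rule, $Z$ given $\theta$ has the entropy of $m$ standard Gaussians. Hence
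$$I(\theta;Y)\le\frac m2\ln\Big(1+\frac{\mu^2n^2}m\Big)\le\frac{qd}2\ln\frac2{q\rho^2}\le d\Big(q\ln\frac1\rho+\frac1e\Big).$$

Comparison with the density proportional to $e^{-d\|x\|/r}$ shows that the entropy of $\theta-w$ is at most
$$d+\ln\big(\operatorname{vol}(\mathbb B)\,d!\,(r/d)^d\big)\le\ln\operatorname{vol}(\mathbb B)+d\ln(er).$$
Thus $I(\theta;Y)\ge d\ln(1/(er))$. The two bounds give $r\ge e^{-1-1/e}\rho^q\ge2r_0$. Averaging over the coins completes the proof. ∎

So excess risk $C\alpha$, with $C\ge1$ and $\alpha\ge\rho$, requires
$$\frac md\ge\frac{\ln(1/\alpha)-\ln(8C)}{\ln(1/\rho)}.$$

## 4 DP Convex Optimization with One Gaussian per Parameter

**Theorem 4.1.** For every $\eta>0$ there is a constant $C_\eta$ with the following property. Suppose $d\ge(\ln n)^{45}$ and $\max\{\rho,n^{-1/2}\}\le\alpha<1$, and put
$$\gamma=\frac{\ln(1/\alpha)}{\ln(1/\rho)}\le1 .$$
Then Algorithm 1 is a $(\mu/2)$-Gaussian scheme with excess risk at most $C_\eta\alpha$. Every execution uses at most $(\gamma+\eta)d$ Gaussians.

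The proofs for this section are in Appendix B.

The algorithm has stages $i=i_0,\dots,I-1$, where $I=\lceil\log_2(1/\alpha)\rceil$ and $i_0$ is a large constant depending only on $\eta$. If $I\le i_0$, it outputs $0$, whose excess risk is at most $1\le2^{i_0}\alpha$. Otherwise $I\le\ln n$, so $d\ge i^{45}$ for all $i\le I$.

All estimates below assume that $i_0$ is large enough. In particular, every fixed power of $i$ that appears is smaller than $2^{i/10}$. A probability in stage $i$ is *negligible* if it is $e^{-\Omega(i^2)}$.

### 4.1 Measuring a Regularized Minimizer

The public state consists of an affine subspace $V$ and a quadratic $Q(w)=w^\top Hw+(\text{affine terms})$. During stage $i$ we have $H\succeq\lambda I_d$, where $\lambda=2^i\alpha$. Write
$$\mathcal K=V\cap\mathbb B,\qquad G=F+Q,\qquad z=\arg\min_{\mathcal K}G,\qquad \operatorname{gap}(w)=G(w)-G(z).$$
Then $\operatorname{gap}(w)\ge\|w-z\|_H^2$ on $\mathcal K$, where $\|x\|_H^2=x^\top Hx$.

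The *price* of an affine subspace $V'\subseteq V$ that meets $\mathbb B$ is $\Delta=\min_{V'\cap\mathbb B}\operatorname{gap}$. Replacing $F$ by the average loss on a fresh batch gives $\hat G$, $\hat z$ and $\hat\Delta$.

**Lemma 4.2 (Stability).** Let the batch have size $n'$. Changing one sample moves $\hat z$ by at most $1/(n'\sqrt\lambda)$ in $\|\cdot\|_H$, and moves $\sqrt{\hat\Delta}$ by at most $2/(n'\sqrt\lambda)$. For $t\ge0$, each of the bounds
$$\|\hat z-z\|_H\le\frac{1+t}{\sqrt{\lambda n'}},\qquad\big|\sqrt{\hat\Delta}-\sqrt\Delta\big|\le\frac{3+2t}{\sqrt{\lambda n'}}$$
fails with probability at most $e^{-2t^2}$.

When a vector is more stable than the desired accuracy requires, its coordinates can share Gaussians.

**Lemma 4.3 (Packing).** Let $J\ge1$ be an integer, $c\in\mathbb R^k$, $\kappa>0$ and $1\le R/s\le4^i$. Suppose $s\ge Ji^4\kappa\sqrt k/\mu$, and put $N=\lceil12iR/s\rceil$. There is a procedure that accesses $v\in\mathbb R^k$ only through Gaussian releases and has these properties:

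1. For every transcript and choice of coins, its vector of statistics is $\mu/(2\kappa)$-Lipschitz in $v$.
2. It uses at most $\big(\frac{\ln N}{\ln(NJ)}+\frac{17}i\big)k+2i^3$ Gaussians.
3. If $\|v-c\|\le R$, its output is within $s$ of $v$, except with negligible probability.

These lemmas give our main subroutine.

**Measure$(\Gamma,\beta,c,R,s,h)$.** The public matrix $\Gamma$ has $k\le d$ rows, and $h\ge1$. We require
$$\|\Gamma\|\le1,\qquad\beta\Gamma^\top\Gamma\preceq H,\qquad1\le R/s\le2^i,\qquad s\ge s_0:=\frac{i^5h\alpha}{\sqrt{\beta\lambda}}.$$
Compute $\hat z$ from $\lceil n/h\rceil$ fresh samples. Apply Lemma 4.3 to $v=\Gamma\hat z$, with centre $c$, radius $2R$, accuracy $s/2$, and
$$\kappa=\frac h{n\sqrt{\beta\lambda}},\qquad J=\Big\lfloor\frac\alpha\rho\cdot\frac s{s_0}\Big\rfloor.$$
Return the projection $y$ of the result onto the unit ball.

Lemma 4.3 applies because $Ji^4\kappa\sqrt k/\mu\le s/i$. By Lemma 4.2, $v$ has sensitivity at most $\kappa$, so the call has sensitivity at most $\mu/2$. The same lemma with $t=i$ gives $\|v-\Gamma z\|\le s/4$. Thus, except with negligible probability,
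$$\|\Gamma z-c\|\le R\quad\Longrightarrow\quad\|y-\Gamma z\|\le s.\tag{2}$$

### 4.2 Freeze or Regularize

A *sketch* is a matrix with $d$ columns and independent $\mathcal N(0,1/(9d))$ entries, drawn from public coins. If its norm exceeds $1$, we replace it by zero. Sketches are not secret, so they need no commitments.

> **Algorithm 1: freeze-or-regularize ERM**
>
> Start with $V=\mathbb R^d$ and $Q(w)=2^{i_0}\alpha\|w\|^2$.
>
> **For** $i=i_0,\dots,I-1$, set
> $$\lambda=2^i\alpha,\quad u=2^{-i},\quad P=i^{20},\quad b=\lceil d/P^2\rceil,\quad a=\alpha/P^3,$$
> $$s_1=P^4u,\quad s_2=u/P^5,\quad S=P^7u,\quad\beta=a/(4S^2).$$
>
> *Repeat the attempt [1]–[4] until one attempt fails.*
>
> **[1]** Draw a sketch $\Gamma$ with $b$ rows. Let $y_1=\text{Measure}(\Gamma,\lambda,0,1,s_1,P^3)$ and $c=y_1+Se_1$. Add $\beta\|\Gamma w-c\|^2$ to $Q$.
>
> **[2]** Let $y_2=\text{Measure}(\Gamma,\beta,c,2S,s_2,P^3)$.
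>
> **[3]** Let $E_0\subset\mathbb R^b$ consist of the vectors whose first $\lceil b/i\rceil$ coordinates vanish. With $\Pi_E$ denoting orthogonal projection, put
> $$E=E_0\cap(c-y_2)^\perp,\qquad V'=\{w\in V:\Pi_E(\Gamma w-y_2)=0\}.$$
> Call $V'$ *admissible* if it meets $\mathbb B$ and $\dim V'=\dim V-\dim E$. If it is not admissible, the attempt fails.
>
> **[4]** On $n'=\lceil n/P^3\rceil$ fresh samples, release $\sqrt{\hat\Delta}$ for $V'$ with Gaussian noise of standard deviation $4/(\mu n'\sqrt\lambda)$. If the result is at most $3\sqrt a$, *freeze* by setting $V\leftarrow V'$. Otherwise the attempt fails.
>
> *After the failed attempt, finish the stage with [5]–[7].*
>
> **[5]** Draw a sketch $\Gamma'$ with $\lceil d/i^2\rceil$ rows. Let $y_3=\text{Measure}(\Gamma',\lambda,0,1,i^7u,i^2)$. Add $\beta'\|\Gamma'w-y_3\|^2$ to $Q$, where $\beta'=\alpha/(i^{16}u^2)$.
>
> **[6]** Let $y_4=\text{Measure}(\Gamma',\beta',y_3,i^7u,u/i^7,i^2)$. Add $(i^{12}\alpha/u^2)\|\Gamma'w-y_4\|^2$ to $Q$.
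>
> **[7]** Add $\lambda\|w\|^2$ to $Q$.
>
> **Final release.** Compute $\hat z$ from $\lfloor n/2\rfloor$ fresh samples. Take its orthonormal coordinates in $V$ about the centre of $\mathcal K$.
>
> - If $\alpha/\rho<I^6$, add noise of standard deviation $6/(\mu n)$ to each coordinate.
> - Otherwise use Lemma 4.3 with $i=I$, $c=0$, $R=1$, $s=\alpha$, $\kappa=3/n$ and $J=\lfloor\alpha/(\rho I^5)\rfloor$.
>
> Return the resulting point, projected onto $\mathbb B$.

All calls meet the requirements of Measure. In [1] and [5], $s_0=i^5hu\le s$. In [2] and [6], the penalty just added gives $s_0=i^{O(1)}u^{3/2}$, so
$$s/s_0\ge2^{i/3}.\tag{3}$$

Call a state *thin* if its sublevel set $A=\{w\in\mathcal K:\operatorname{gap}(w)\le\alpha\}$ satisfies
$$\operatorname{wid}(A[z,u])\le\sqrt d/i^{18}.$$
The analysis rests on the next two lemmas.

**Lemma 4.4 (Cheap or Thin).** Run steps [1]–[3] from any state. Except with negligible probability, either $V'$ is admissible and has price at most $5a$, or the current state is thin.

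**Lemma 4.5 (Doubling Without Recentring).** Run steps [5]–[7] from a thin state. Except with negligible probability, the gap functions just before and just after step [7] satisfy
$$\operatorname{gap}_{\rm before}\le(1+4/i^3)\operatorname{gap}_{\rm after}+\alpha/i^2\qquad\text{on }\mathcal K .$$

Successful attempts spend about $\gamma$ Gaussians on each dimension they remove. Everything else in stage $i$ costs $O(d/i^2)$ Gaussians, which sums to a small fraction of $d$.

### 4.3 Certification in $n$ Gradients

We treat commitments, zero-knowledge proofs and Gaussian commitment schemes (Bell et al., 2024) as ideal primitives over the reals.

The prover first commits to $D$. Whenever Algorithm 1 needs a minimizer over $\mathcal C=V\cap\mathbb B$ or $\mathcal C=V'\cap\mathbb B$, the prover commits to $\tilde w\in\mathcal C$ and proves
$$\max_{w\in\mathcal C}\langle\nabla\hat G(\tilde w),\tilde w-w\rangle\le\tau:=\frac1{16n^4\lambda}.\tag{4}$$
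In the final release, $\lambda=2^I\alpha$. The maximum has a closed form because $\mathcal C$ is a ball in a public affine subspace.

The prover then commits to each statistic and proves that it was computed from the committed points. In step [4], $\hat\Delta$ is replaced by the positive part of the difference of the two objective values. Finally, the parties generate the committed Gaussian and open the sum.

**Theorem 4.6.** Let $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$, with $\epsilon\le1$ and $\delta\le1/e$. The protocol checks at most $n$ evaluations of $(f,\nabla f)$. An honest execution is accepted and has the risk and Gaussian count of Theorem 4.1. The honest prover is $(\epsilon,\delta)$-DP against every verifier. With the honest verifier, every prover satisfies
$$\Pr_D[\text{accept with output in }O]\le e^\epsilon\Pr_{D'}[\text{accept with output in }O]+\delta+e^\epsilon\Pr_{D'}[\text{abort}]$$
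for all adjacent $D,D'$ and all measurable $O$.

The last inequality is the dishonest-curator guarantee used by Bell et al. (2025).

## 5 Discussion

**Scope of the Lower Bound.** Theorem 3.1 allows nonlinear statistics, unrestricted adaptivity and unlimited computation. It concerns protocols that add Gaussian noise to statistics and open the sums. It does not cover mechanisms that sample a data-dependent distribution inside a general-purpose proof, or that expand a short secret seed.

**Current Limitations.** The result is asymptotic. Its constants and the exponent $45$ are far too large for practice, and we have not optimized them. The protocol uses polylogarithmically many rounds, more than the $O(\log n)$ phases of Bell et al. (2025). It also checks some loss values and performs linear algebra with public $d\times d$ matrices. We do not analyse finite precision, and we claim no improvement in running time.

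## 6 Conclusion

When $d$ is at least polylogarithmic in $n$, excess risk $O(\alpha)$ takes $d\ln(1/\alpha)/\ln(1/\rho)$ Gaussians, up to an arbitrarily small fraction of $d$ as $\rho\to0$. This is the number already needed to communicate one point to accuracy $\alpha$. To leading order, optimizing an arbitrary Lipschitz convex loss and certifying the result need no further noise variables.

## A Extended Preliminaries

**Theorem A.1 (Gordon, 1985; 1988).** Let $\mathcal S\subseteq\mathbb B$ be nonempty, compact and convex. Let $Z$ be a $k\times d$ standard Gaussian matrix, and let $t\ge0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.

- **(G1)** $Z\mathcal S$ contains the centred ball of radius $\operatorname{wid}(\mathcal S)-\sqrt k-t$, if this radius is positive.
- **(G2)** Every unit vector $x\in\mathcal S$ satisfies $\|Zx\|\ge\sqrt{k-1}-\operatorname{wid}(\mathcal S)-t$.

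Statement (G2) is the escape theorem. Statement (G1) is often given for symmetric sets, but symmetry is not needed. For unit $y$ and $x\in\mathcal S$, compare $\langle y,Zx\rangle$ with $\langle g,x\rangle+\langle g',y\rangle$, where $g,g'$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by
$$2(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)\ge0,$$
with equality when $y=y'$. Gordon's min–max comparison gives $\mathbb E\min_y\max_x\langle y,Zx\rangle\ge\operatorname{wid}(\mathcal S)-\sqrt k$. Gaussian concentration then gives (G1).

We also use $\Pr[\|Z\|>\sqrt k+\sqrt d+t]\le e^{-t^2/2}$. It shows that a sketch is replaced by zero with negligible probability. Below, Theorem A.1 is applied to the unmodified Gaussian matrix, and this negligible event is excluded.

## B Proofs

### B.1 Proof of Lemma 4.2

*Sensitivity.* Primes denote an adjacent batch. The function $\hat G'-\hat G$ is $\ell$-Lipschitz with $\ell=2/n'$. Adding the two quadratic growth inequalities gives
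$$2\|\hat z-\hat z'\|_H^2\le\ell\|\hat z-\hat z'\|\le\ell\|\hat z-\hat z'\|_H/\sqrt\lambda .$$
This proves the first bound. It also gives $\|\hat z-\hat z'\|\le\ell/(2\lambda)$.

Let $\hat y$ minimize $\hat G$ on $V'\cap\mathbb B$. Then $\|\hat y-\hat z\|\le\sqrt{\hat\Delta/\lambda}$, so
$$\hat\Delta'\le\hat G'(\hat y)-\hat G'(\hat z')\le\hat\Delta+\ell\Big(\sqrt{\hat\Delta/\lambda}+\frac\ell{2\lambda}\Big)\le\Big(\sqrt{\hat\Delta}+\frac\ell{\sqrt\lambda}\Big)^2.$$
Symmetry gives the second bound.

*Accuracy.* Put $\sigma=1/\sqrt{\lambda n'}$. Changing one sample changes every loss at $\hat z$ by at most $\sigma^2$. Exchanging a sample with an independent copy therefore gives $\mathbb E[G(\hat z)-\hat G(\hat z)]\le\sigma^2$. Since $\mathbb E\hat G(z)=G(z)$,
$$\mathbb E\operatorname{gap}(\hat z)+\mathbb E[\hat G(z)-\hat G(\hat z)]\le\sigma^2 .$$
Both quantities inside the expectations are nonnegative. In particular, $\mathbb E\|\hat z-z\|_H\le\sigma$.

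The same argument applies on $V'\cap\mathbb B$, whose population minimizer we call $y$. The variable $\hat G(y)-\hat G(z)$ has mean $\Delta$ and standard deviation at most $\|y-z\|/\sqrt{n'}\le\sigma\sqrt\Delta$. Hence
$$\mathbb E|\hat\Delta-\Delta|\le2\sigma^2+\sigma\sqrt\Delta .$$
Use $|\sqrt{\hat\Delta}-\sqrt\Delta|\le|\hat\Delta-\Delta|^{1/2}$ when $\sqrt\Delta\le\sigma$, and $|\sqrt{\hat\Delta}-\sqrt\Delta|\le|\hat\Delta-\Delta|/\sqrt\Delta$ otherwise. In both cases, $\mathbb E|\sqrt{\hat\Delta}-\sqrt\Delta|\le3\sigma$. McDiarmid's inequality and the sensitivity bounds give the stated tails. ∎

### B.2 Proof of Lemma 4.3

Draw a public shift $U$ uniformly from $[0,1]^k$ and put
$$x=\frac{2\sqrt k}s(v-c)+U+\frac N2\mathbf 1 .$$
It suffices to recover $x$ with squared error at most $4k$. Split the coordinates into blocks of size $i$. To send a block *directly* means to release $ix_j+\xi$ for each of its coordinates. An incomplete last block is always sent directly.

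*Construction.* Put $\theta=i^{-2}$. For a full block, let $\psi$ be its $\ell_\infty$ distance from the complement of the union of the open unit grid cells in $[0,N]^i$. First release
$$i\min\{1,\psi/(3\theta)\}+\xi,$$
and declare the block *safe* if the result exceeds $i/2$. If more than $15k/i^2+i^2$ blocks are unsafe, stop and return $c$. Otherwise send the unsafe blocks directly.

For a safe block, let $p=\lceil i\ln N/\ln(NJ)\rceil\le i$. Since $J^p\ge N^{i-p}$, the cell indices of the last $i-p$ coordinates can be encoded as digits $q_1,\dots,q_p\in\{0,\dots,J-1\}$. Outside the cells, set these digits to zero.

Let $\varphi$ be a $(1/\theta)$-Lipschitz function that equals the floor function at all points at distance at least $\theta$ from the integers. Numbering the block's coordinates from $1$, release
$$i\big(J\varphi(x_l)+\min\{1,\psi/\theta\}\,q_l\big)+\xi,\qquad l=1,\dots,p.$$
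Divide by $i$, round, and take quotients and remainders modulo $J$ to decode a cell. Return its centre, or any point of the box if decoding fails.

*Sensitivity.* The digits are constant on each cell, and their multiplier vanishes on cell boundaries. Each of the last $p$ statistics is therefore $2Ji^3$-Lipschitz. Whichever branch is taken, the statistics of a block are jointly $3Ji^{7/2}$-Lipschitz in that block. The blocks are disjoint, so the Lipschitz constant in $v$ is at most
$$6Ji^{7/2}\sqrt k/s\le6\mu/(\kappa\sqrt i)\le\mu/(2\kappa).$$

*Count.* There are at most $k/i$ tests, $pk/i$ coded releases and $15k/i+i^3+i$ direct releases. This proves property 2.

*Accuracy.* Draw $i+1$ noise variables for each block in advance. Call the block *quiet* if all have magnitude below $i/6$. A block fails to be quiet with negligible probability.

A quiet full block with $\psi\ge3\theta$ is declared safe. A quiet block that is declared safe has $\psi\ge\theta$, so its cell is decoded correctly. Thus, if the procedure does not stop, every coordinate of every quiet block is recovered to within $1$.

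Suppose $\|v-c\|\le R$. At most $k/i^2$ coordinates of $2\sqrt k(v-c)/s$ exceed $N/4$ in magnitude. Every full block without such a coordinate is unsafe with probability at most $6\theta i+e^{-\Omega(i^2)}\le7/i$, independently. A sum $X$ of independent indicators satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. The procedure therefore stops with probability at most $e^{-i^2}$.

Finally, $\|x\|^2=O(kN^2)$ and decoded points lie in the box. The blocks that are not quiet thus contribute expected squared error $e^{-\Omega(i^2)}kN^2$. Since $\ln N=O(i)$, Markov's inequality shows that their contribution exceeds $3k$ with negligible probability. ∎

### B.3 Proof of Lemma 4.4

Condition on the state before the attempt, with objective $G$ and minimizer $z$. Let
$$A=\{w\in\mathcal K:G(w)\le G(z)+2a\}.$$
This set does not depend on $\Gamma$. Let $G'=G+\beta\|\Gamma\cdot-c\|^2$, let $z'$ be its minimizer on $\mathcal K$, and put $r=c-\Gamma z'$. We discard negligible events as they arise.

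By (2), $\|y_1-\Gamma z\|\le s_1$. So $\|\Gamma z-c\|\le2S$ and $G'(z')\le G(z)+a$. Consequently,
$$z'\in A,\qquad\|r\|\le2S,\qquad\|y_2-\Gamma z'\|\le s_2,$$
where the last bound uses (2) again.

Any $w\in A$ with $\|\Gamma w-c\|\le3S$ satisfies
$$G'(w)-G'(z')\le2a+9\beta S^2\le5a.\tag{5}$$
So, to bound the price, it is enough to find such a point in $V'$.

**Case 1: $\|r\|\le s_1$.** Here
$$\|\Gamma(z'-z)-Se_1\|\le2s_1.\tag{6}$$
Thus $\|z'-z\|\ge S/2$. The unit vector in direction $z'-z$ lies in $\mathcal S=A[z,S/2]$, and rows $2,\dots,b$ of $\Gamma$ map it to a vector of norm at most $4/P^3$.

If $\operatorname{wid}(\mathcal S)<(1-\frac1{4i})\sqrt b$, then (G2), with $t=i$ and $b\ge i^5$, bounds that norm from below by
$$\frac{\sqrt{b-2}-\operatorname{wid}(\mathcal S)-i}{3\sqrt d}\ge\frac1{15iP}>\frac4{P^3}.$$
For such $\mathcal S$, Case 1 has negligible probability.

We may therefore assume $\operatorname{wid}(\mathcal S)\ge(1-\frac1{4i})\sqrt b$. Since $\sqrt{\dim E_0}\le(1-\frac1{2i})\sqrt b$, (G1) with $t=i$ shows that $\Pi_{E_0}\Gamma\mathcal S$ contains the ball of radius $1/(15iP)$ in $E_0$. By (6) and $e_1\perp E_0$,
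$$\|\Pi_{E_0}(y_2-\Gamma z)\|\le3s_1\le\frac S2\cdot\frac1{15iP}.$$
Hence some $w\in A$ within $S/2$ of $z$ lies in $V'$, and (5) applies to it. The ball inclusion also shows that $\Pi_E\Gamma$ maps the direction space of $V$ onto $E$. So $V'$ is admissible.

**Case 2: $\|r\|>s_1$.** Define
$$T(g)=\arg\min_{w\in\mathcal K}\{G(w)-\langle g,w\rangle\}.$$
This map does not depend on $\Gamma$, and it is $1/(2\lambda)$-Lipschitz. The optimality condition for $z'$ gives
$$z'=T(2\beta\Gamma^\top r).$$

Before drawing $\Gamma$, fix a $(us_2)$-net of the ball of radius $2S$ in $\mathbb R^b$. It can be chosen with at most $(1+4P^{12}2^i)^b\le e^{ib}$ points. For each nonzero net point $r_0$, let $x_0$ be the Euclidean projection of $T(2\beta\Gamma^\top r_0)$ onto $A$. Put
$$s'=u/P^3,\qquad\mathcal S_0=A[x_0,s'].$$

The set $\mathcal S_0$ depends on $\Gamma$ only through $\Gamma^\top r_0$. It is therefore independent of $\Pi_{r_0^\perp}\Gamma$. Apply (G1) conditionally, with $t=i\sqrt b/2$, and take a union bound. Except with probability $e^{ib-i^2b/8}$, every nonzero net point satisfies
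$$\operatorname{wid}(\mathcal S_0)\ge i\sqrt b\quad\Longrightarrow\quad\Pi_{r_0^\perp}\Gamma\mathcal S_0\text{ contains the ball of radius }1/P\text{ in }r_0^\perp.\tag{7}$$

Now take the net point $r_0$ nearest to $r$. Since $\beta/\lambda\le1/u$ and $z'\in A$,
$$\|x_0-z'\|\le s_2,\qquad\|r_0\|\ge s_1/2,\qquad\|r_0-(c-y_2)\|\le2s_2 .$$

*Suppose first that $\operatorname{wid}(\mathcal S_0)\ge i\sqrt b$.* A unit vector $y\in E$ is orthogonal to $c-y_2$. Its component along $r_0$ thus has length at most $4s_2/s_1=4P^{-9}$. By (7) and $\|\Gamma\|\le1$,
$$\max_{x\in\mathcal S_0}\langle y,\Gamma x\rangle\ge\frac{1-4P^{-9}}P-4P^{-9}\ge\frac1{2P}.$$
So the convex set $\Pi_E\Gamma\mathcal S_0$ contains the ball of radius $1/(2P)$ in $E$. Also,
$$\|y_2-\Gamma x_0\|\le2s_2\le s'/(2P).$$
Some $w\in A$ within $s'$ of $x_0$ therefore lies in $V'$. It satisfies $\|\Gamma w-c\|\le2S+s_2+s'\le3S$. As in Case 1, $V'$ is admissible and has price at most $5a$.

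*Suppose instead that $\operatorname{wid}(\mathcal S_0)<i\sqrt b$.* The ball of radius $s'$ about $z'$ lies in the ball of radius $2s'$ about $x_0$. Width is translation invariant, so
$$\operatorname{wid}(A[z',s'])\le2\operatorname{wid}(A[x_0,2s'])\le2i\sqrt b\le\sqrt d/i^{18}.$$
The set $\{w\in\mathcal K:G'(w)\le G'(z')+a\}$ is contained in $A$. Since $\alpha=P^3a$, convexity shows that $A'=\{w\in\mathcal K:G'(w)\le G'(z')+\alpha\}$ satisfies $A'-z'\subseteq P^3(A-z')$. Hence $A'[z',u]\subseteq A[z',s']$, and the current state is thin. ∎

### B.4 Proof of Lemma 4.5

Let $G$ and $z$ belong to the thin state, and let $A$ be the sublevel set in the definition of thinness. Define the convex sets
$$\mathcal S=A[z,i^9u],\qquad\mathcal S'=i^{14}(\mathcal S-\mathcal S)\cap\mathbb B .$$
Their widths are at most $\sqrt d/i^{18}$ and $2\sqrt d/i^4$, respectively. Both are independent of $\Gamma'$. By (G2), except with negligible probability,
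$$\|\Gamma'x\|\ge\frac1{4i}\qquad\text{for every unit }x\in\mathcal S\cup\mathcal S'.\tag{8}$$

Let $q_5,q_6$ be the penalties added in steps [5] and [6]. By (2), $q_5(z)\le\alpha/i^2$. The minimizer of $G+q_5$ has no larger value of $q_5$, so the premise of (2) holds in step [6]. Thus $q_6\le\alpha/i^2$ at that minimizer.

Let $\bar G=G+q_5+q_6$, with minimizer $\bar z$, and let
$$L=\{w\in\mathcal K:\bar G(w)\le\bar G(\bar z)+\alpha/i^2\}.$$
Every $w\in L$ satisfies $G(w)-G(z)+q_5(w)+q_6(w)\le3\alpha/i^2$. Therefore
$$w\in A,\qquad\|\Gamma'(w-z)\|\le3i^7u,\qquad\|\Gamma'w-y_4\|\le2u/i^7.\tag{9}$$

If $\|w-z\|\ge i^9u$, the direction of $w-z$ lies in $\mathcal S$, and (8) contradicts (9). So $L\subseteq z+i^9u\,\mathcal S$.

If $w,w'\in L$ are at distance at least $u/i^5$, the direction of $w-w'$ lies in $\mathcal S'$. Then (8) gives $\|\Gamma'(w-w')\|\ge u/(4i^6)$, while (9) bounds this norm by $4u/i^7$. Hence $\operatorname{diam}L\le u/i^5$.

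By convexity, every $w\in\mathcal K$ now satisfies
$$\|w-\bar z\|\le\frac u{i^5}\Big(1+\frac{i^2}\alpha\operatorname{gap}_{\rm before}(w)\Big).$$
Since $\lambda u=\alpha$ and both points lie in $\mathbb B$,
$$\operatorname{gap}_{\rm after}(w)\ge\operatorname{gap}_{\rm before}(w)-2\lambda\|w-\bar z\|\ge\Big(1-\frac2{i^3}\Big)\operatorname{gap}_{\rm before}(w)-\frac{2\alpha}{i^5}.$$
Rearranging proves the lemma. ∎

### B.5 Proof of Theorem 4.1

*Samples and sensitivity.* A successful attempt lowers $\dim V$ by $\dim E\ge(1-2/i)b$. So stage $i$ has at most $3P^2$ attempts. It uses at most $18n/P+4n/i^2$ samples, and all stages together use at most $n/4$.

For a fixed transcript and fixed coins, each sample enters at most one call. Each call has sensitivity at most $\mu/2$, by Lemmas 4.2 and 4.3. This proves (1) with $\mu/2$.

*Number of Gaussians.* In step [1], Lemma 4.3 is used with $N\le1/\alpha$ and $J\ge\alpha/\rho$. Thus $\ln N/\ln(NJ)\le\gamma$. In step [2], $N=i^{O(1)}$ and $J\ge\lfloor2^{i/3}\rfloor$ by (3), so that ratio is $O(\ln i/i)$. Step [4] uses one Gaussian.

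Since $b\ge i^5$, a successful attempt uses at most $\gamma+O(\ln i/i)$ Gaussians per dimension removed. The failed attempt and steps [5]–[6] together use $O(d/i^2)$.

The final release uses at most $(\gamma+O(\ln I/I))\dim V+2I^3$ Gaussians. In its first branch, this holds because $\gamma\ge1-O(\ln I/I)$. In its second branch, it follows from Lemma 4.3.

Each dimension is removed at most once. The total is therefore at most
$$\big(\gamma+O(\ln i_0/i_0)\big)d\le(\gamma+\eta)d .$$

*Risk.* We assign a nonnegative *cost* to every change of state so that, on the new feasible set,
$$\operatorname{gap}_{\rm before}\le M\cdot\operatorname{gap}_{\rm after}+\text{cost}.\tag{10}$$
Here $M=1+4/i^3$ in step [7], and $M=1$ elsewhere. Adding a nonnegative penalty $q$ satisfies (10) with cost $q(z)$, where $z$ is the old minimizer. Freezing satisfies it with cost $\Delta$.

Let $\zeta$ be the total error of the estimate of $\sqrt\Delta$ in step [4]. By Lemma 4.2 and the choice of noise, it has Gaussian tails at scale
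$$O(P^3\alpha/\sqrt\lambda)=O(P^{9/2}\sqrt u)\,\sqrt a .$$
So $\mathbb E\zeta^2\le a$, and $|\zeta|\le\sqrt a/2$ except with negligible probability. This has two consequences.

- Freezing implies $\sqrt\Delta\le3\sqrt a+|\zeta|$. The expected freezing cost of any attempt is thus at most $20a$.
- An admissible subspace of price at most $5a$ is accepted, except with negligible probability.

Take a union bound over the attempts of stage $i$. By Lemma 4.4, except with negligible probability, the failed attempt leaves a thin state. On the event that all the estimates above hold, each penalty in [1] costs at most $a$. Each of [5], [6] and [7] then costs at most $\alpha/i^2$, the last by Lemma 4.5.

Off that event, each penalty still costs at most $5^i\alpha$. Indeed, its weight is at most $i^{12}4^i\alpha$, and the vector being squared has norm at most $3$. The expected total cost of stage $i$ is therefore at most
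$$3P^2\cdot21a+\frac{3\alpha}{i^2}+e^{-\Omega(i^2)}\,O(P^2)\,5^i\alpha\le\frac{4\alpha}{i^2}.$$

The product of all factors $M$ is at most $2$. Chain (10) at the final population minimizer $z_{\rm fin}$, whose final gap is zero. Its gap under the initial objective has expectation at most $\alpha$. The initial objective is at least $F$ everywhere, and its minimum is at most $F^*+2^{i_0}\alpha$. Hence
$$\mathbb EF(z_{\rm fin})-F^*\le(2^{i_0}+1)\alpha .$$

At the end, $H\succeq I_d$. Lemma 4.2 gives $\mathbb E\|\hat z-z_{\rm fin}\|=O(n^{-1/2})$. The final release adds expected distance at most $6\rho$ in its first branch, and at most $\alpha+2e^{-\Omega(I^2)}=O(\alpha)$ in its second. Since $F$ is $1$-Lipschitz, the theorem follows with $C_\eta=2^{i_0}+O(1)$. ∎

### B.6 Proof of Theorem 4.6

*Cost and completeness.* A sample is evaluated at two points if it is used in step [4], and at one point otherwise. The total is at most $2(n/4)+n/2=n$. Exact minimizers satisfy (4). So do sufficiently close feasible points, because a differentiable convex function has a continuous gradient.

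By convexity, (4) implies $\hat G(\tilde w)-\min_{\mathcal C}\hat G\le\tau$. An accepted point is thus within $\sqrt\tau$ of the exact minimizer in $\|\cdot\|_H$. The resulting value of $\sqrt{\hat\Delta}$ also changes by at most $\sqrt\tau$. Both errors are at most $1/(4n)$ times the corresponding sensitivity bound in Lemma 4.2. They fit within the slack in (2), in step [4] and in the final release, so the risk bound persists.

*Privacy.* Fix a transcript and all coins. By Lemma 4.3 and the noise scales, the statistics that an accepted prover uses in one call are within $\mu/(8n)$ of the exact statistics. This holds even if its points depend on the entire dataset.

There are at most $n$ calls. On adjacent datasets, the two full vectors of statistics therefore differ by at most
$$\mu/2+2n\cdot\mu/(8n)\le\mu .$$
The argument holds for every value of the public coins, since the condition $\|\Gamma\|\le1$ is enforced publicly. With ideal primitives, the verifier learns only the opened sums. This proves privacy for the honest prover against every verifier.

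Now fix an arbitrary prover and its coins. Define a mechanism $\mathcal M$ that follows this prover until it aborts or fails a check, and then completes the run honestly. The prover's past noise values are determined by the dataset, the coins and the transcript. Thus $\mathcal M$ is a $\mu$-Gaussian scheme, and so it is $(\epsilon,\delta)$-DP. It agrees with the real execution whenever that execution is accepted. Consequently,
$$\begin{aligned}\Pr_D[\text{accept with output in }O]&\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta\\&\le e^\epsilon\Big(\Pr_{D'}[\text{accept with output in }O]+\Pr_{D'}[\text{abort}]\Big)+\delta .\end{aligned}$$
Averaging over the prover's coins completes the proof. ∎
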